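\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Conv}{\mathscr{K}}
\newcommand{\Paths}{\mathscr{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\dH}{d_{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sq}[1]{\mathbf{#1}}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\seg}{seg}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\discont}{Discont}

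\begin{document}

\title{Sweeping processes can be prescribed only on jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The behaviour of a sweeping process on the jumps of the driving set can be prescribed without destroying the basic properties of the solution operator. We ask what else can be prescribed. Consider any rate independent, nonexpansive and continuous rule, with the semigroup property, for carrying points along bounded moving convex sets in a Hilbert space of dimension at least two. Let $L$ be the largest ratio between the speed of a point and the speed of the set. We prove that the deviation of the rule from Moreau's process, per unit of variation of the set, is exactly $\sqrt{L^2-1}$. We deduce that the rules with $L=1$ are sweeping processes with prescribed behaviour on jumps, and we determine which jump laws occur. Applications to the play operator and to the Steiner point are given.
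\end{abstract}

\maketitle

\section{Introduction}

Let $\Hs$ be a real Hilbert space and let $C(t)$, $t\in[a,b]$, be a closed convex subset of $\Hs$ whose motion is Lipschitz continuous for the Hausdorff distance. The sweeping process of J.J.~Moreau \cite{Mor77} carries a point $y_0\in C(a)$ along with the set according to the law
\begin{alignat}{2}
 & y(t)\in C(t) &\quad& \forall t\in[a,b], \label{i1}\\
 & -y'(t)\in N_{C(t)}(y(t)) &\quad& \text{for a.e. } t\in[a,b], \label{i2}\\
 & y(a)=y_0, \label{i3}
\end{alignat}
where $N$ is the exterior normal cone. Inclusion \eqref{i2} is a constitutive assumption: interior points do not move, and the boundary pushes without friction. From it one derives the properties on which the theory rests. The process can be restarted at any time and is rate independent. It is nonexpansive in $y_0$, and it is stable under uniform convergence of driving sets with equibounded variation. Finally, the point is never faster than the set:
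\begin{equation}\label{i4}
 \V(y,[s,t])\le \V(C,[s,t]),
\end{equation}
where $\V$ denotes the variation.

If $C$ is only of bounded variation, Moreau's solution crosses each jump by a projection. Other choices are reasonable. For example, the play operator, which corresponds to a set of constant shape, has a second natural extension to discontinuous inputs \cite{Rec11,KreRec14}. Recupero and Santambrogio \cite{RecSan18} showed that one may impose
\begin{equation}\label{i5}
 y(t)=g_t(y(t-))\qquad\text{at every jump point $t$ of $C$},
\end{equation}
for arbitrary nonexpansive maps $g_t:C(t-)\to C(t)$ with summable displacements. The problem remains well posed and nonexpansive, and \eqref{i4} is affected only at the jumps.

This suggests a converse question. \emph{If the behaviour on jumps can be changed while these properties are kept, what else can be changed?} One might let the boundary push obliquely, or let the set drag its interior. In dimension one such a change is indeed possible (Remark \ref{R:dim1}). We prove that for bounded sets in every higher dimension, finite or not, it is impossible.

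More precisely, we call \emph{rule} any assignment of a map $\U_C:C(a)\to C(b)$ to each moving set $C$ which has the properties listed above, except that a multiplicative constant is allowed in \eqref{i4}. We assume no differential equation, no differentiability with respect to $C$, and no invariance under isometries of $\Hs$. Let $L$ be the best constant for Lipschitz moving sets, and let $\M_C$ be the map $y_0\mapsto y(b)$ defined by \eqref{i1}--\eqref{i3}. Our first result is that every rule satisfies the identity
\begin{equation}\label{i6}
 \sup_{C,\,x}\frac{\|\U_Cx-\M_Cx\|}{\V(C,[a,b])}=\sqrt{L^2-1},
\end{equation}
where $C$ ranges over Lipschitz moving sets. Thus the estimate \eqref{i4} forces the normal cone law. Our second result classifies the rules with $L=1$ on right continuous moving sets of bounded variation. They are the processes of \cite{RecSan18} with $g_t=G_{C(t-),C(t)}$, where $G$ is continuous and its small jumps are normal to first order. For $L>1$ we show that, on Lipschitz moving sets with interior, every rule is Moreau's process seen from a rigidly moving frame.

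The closest earlier result known to us is the identification theorem of Krasnosel'ski\u{\i} and Pokrovski\u{\i} \cite{KraPok89}. It recognizes hysterons by the semigroup property, rate independence, controllability and stability under uniform perturbations. It concerns scalar inputs and outputs, whereas \eqref{i6} is false on the line. The work on convex sweeping processes around and after \cite{RecSan18}, such as \cite{KopRec16,Rec16,Rec20}, and its extensions such as \cite{RecStr25}, take the normal cone law as given. It is classical and easy that a nonexpansive evolution obeys \eqref{i2} if it leaves interior points at rest. Here the rest of interior points is the main thing to be proved.

The proof has two steps. Running many times through a small closed path of sets shows that the infinitesimal action of a rule is a rigid motion plus a normal reaction. This step uses monotonicity in the manner of the theory of contraction semigroups \cite{Kom67,Bre73}. Then we write an arbitrary small deformation of a convex set as the difference of two deformations in which a chosen supporting hyperplane advances at full speed. This bounds the rigid motion. The construction exploits the nonuniqueness of Hausdorff geodesics, which was used for a different purpose in \cite{Rec16,KopRec16}.

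Section \ref{S:prel} collects the tools and Section \ref{S:main} states the two main theorems, which are proved in Section \ref{S:proofs}. Section \ref{S:appl} contains consequences and discusses the hypotheses.

\section{Preliminaries}\label{S:prel}

Except in Remark \ref{R:dim1}, we assume that
\begin{equation}\label{H}
 \text{$\Hs$ is a real Hilbert space with $2\le\dim\Hs\le\infty$.}
\end{equation}
Its closed unit ball and unit sphere are $\Ball$ and $\Sph$. For $n\in\Sph$ we set $\pi_nx:=x-\ip{x}{n}n$. A \emph{rigid field} is a map $X(x)=\Omega x+w$ with $w\in\Hs$ and $\Omega$ bounded, linear and skew-adjoint. Every nonexpansive map $T$ satisfies
\begin{equation}\label{mono}
 \ip{(Tx-x)-(Tz-z)}{x-z}\le0 .
\end{equation}
The notation $r_k\le o(\delta_k)$ means that $r_k\le\eps_k\delta_k$ for some sequence $\eps_k\to0$.

\subsection{Convex sets}

Let $\Conv$ be the family of nonempty, bounded, closed and convex subsets of $\Hs$. It is complete for the Hausdorff distance $\dH$. Its elements are weakly compact, so $\Conv$ is stable under Minkowski sums and the support function $h_A(n):=\max_{x\in A}\ip{x}{n}$ is well defined. We have (see \cite[Chapter II]{CasVal77})
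\[
 \dH(A,B)=\sup_{n\in\Sph}|h_A(n)-h_B(n)|,
\]
and consequently
\begin{equation}\label{ball}
 x+\eps\Ball\subseteq A,\quad \dH(A,B)\le\delta\le\eps\quad\Longrightarrow\quad x+(\eps-\delta)\Ball\subseteq B .
\end{equation}
The normal cone at $x\in A$ is $N_A(x):=\{\nu:\ip{\nu}{z-x}\le0\ \forall z\in A\}$. Clearly
\begin{equation}\label{normal}
 -v\in N_A(x)\quad\Longrightarrow\quad\ip{v}{x-z}\le\|v\|\,d(z,A)\quad\forall z\in\Hs .
\end{equation}

\subsection{Paths of convex sets}

A \emph{$BV$ path} is a right continuous map $C:[a,b]\to\Conv$ of bounded variation, where $a<b$ are arbitrary real numbers. We abbreviate $\V(C):=\V(C,[a,b])$. For $A,B\in\Conv$ we define two paths on $[0,1]$, both of variation $\dH(A,B)$:
\[
 \seg_{A,B}(t):=(1-t)A+tB,\qquad
 J_{A,B}(t):=\begin{cases}A&\text{if }t<1,\\ B&\text{if }t=1.\end{cases}
\]
A \emph{thick segment} is a path $\seg_{A,B}+r\Ball$ with $r>0$. A finite concatenation, after affine changes of time, of thick segments is called a \emph{thick polygon}. Such a concatenation of paths $J_{A,B}$ is called a \emph{step path}.

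Every Lipschitz path $C$ is the uniform limit of thick polygons $C_k$ with $\V(C_k)\le\V(C)$ and $C(a)\subseteq C_k(a)$: interpolate on finer and finer partitions and add $\frac1k\Ball$. Every $BV$ path $C$ is the uniform limit of step paths $C_k$ with $\V(C_k)\le \V(C)$ and $C_k(a)=C(a)$: choose a partition such that $C$ has small oscillation on each $[t_{i-1},t_i[$, and replace $C$ there by $C(t_{i-1})$.

\subsection{Sweeping processes}

We use the following case of \cite[Theorem 3.1]{RecSan18}, in which $Dy$ denotes the differential measure of $y$.

\begin{Thm}\label{T:RS}
Let $C$ be a $BV$ path on $[a,b]$ and $S:=\discont(C)$. For $t\in S$ let $g_t:C(t-)\to C(t)$ be nonexpansive, with $\sum_{t\in S}\|g_t-\Id\|_\infty<\infty$. For every $y_0\in C(a)$ there is a unique right continuous $y:[a,b]\to\Hs$ of bounded variation such that $y(a)=y_0$, $y(t)\in C(t)$ for all $t$, \eqref{i5} holds, and
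\[
 Dy=v\mu,\qquad -v(t)\in N_{C(t)}(y(t))\quad\text{for $\mu$-a.e. }t\notin S,
\]
for some finite positive measure $\mu$ and some $v\in L^1(\mu;\Hs)$. The distance between two solutions is nonincreasing, and
\begin{equation}\label{RSvar}
 \V(y)\le\V(C)+\sum_{t\in S}\big(\|g_t-\Id\|_\infty-\dH(C(t-),C(t))\big).
\end{equation}
\end{Thm}

We also need the following inequality between measures \cite[Proposition 2]{Mor76}, valid for right continuous $e:[a,b]\to\Hs$ of bounded variation:
\begin{equation}\label{chain}
 D(\|e\|^2)\le2\ip{e}{De}.
\end{equation}

For a Lipschitz path, $y$ is Moreau's solution of \eqref{i1}--\eqref{i3}, and we set $\M_Cy_0:=y(b)$. Integrating \eqref{normal} and using \eqref{i4}, we obtain the well-known estimate
\begin{equation}\label{Mcont}
 \|\M_{C_1}x_1-\M_{C_2}x_2\|^2\le\|x_1-x_2\|^2+2\big(\V(C_1)+\V(C_2)\big)\sup_t\dH(C_1(t),C_2(t)).
\end{equation}
Since $\|y(b)-y(t)\|\le\V(C)$ and $d(z,C(t))\le d(z,C(b))+\V(C)$, the same two formulas give
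\begin{equation}\label{Mnormal}
 \ip{\M_Cx-x}{\M_Cx-z}\le\V(C)\big(2\V(C)+d(z,C(b))\big)\qquad\forall z\in\Hs .
\end{equation}

\section{Main results}\label{S:main}

\begin{Def}
Let $\Paths$ be the class of Lipschitz paths or the class of $BV$ paths. A \emph{rule} on $\Paths$ assigns to each $C:[a,b]\to\Conv$ in $\Paths$ a map $\U_C:C(a)\to C(b)$ in such a way that the following hold.
\begin{itemize}
\item[(R1)] $\U_C=\U_{C|[t,b]}\circ\U_{C|[a,t]}$ whenever $a<t<b$.
\item[(R2)] $\U_{C\circ\psi}=\U_C$ for every increasing affine map $\psi$ of an interval onto $[a,b]$.
\item[(R3)] $\U_C$ is nonexpansive.
\item[(R4)] There is a constant $c$ such that $\|\U_Cx-x\|\le c\V(C)$ for all $C$ and $x$.
\item[(R5)] If $C_k,C\in\Paths$, $C_k\to C$ uniformly on $[a,b]$, $\sup_k\V(C_k)<\infty$, and $C_k(a)\ni x_k\to x$, then $\U_{C_k}x_k\to\U_Cx$.
\end{itemize}
The \emph{trajectory} starting from $x\in C(a)$ is given by $y(a):=x$, $y(t):=\U_{C|[a,t]}x$. We set
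\[
 L(\U):=\sup\frac{\|\U_Cx-x\|}{\V(C)},\qquad
 \Delta(\U):=\sup\frac{\|\U_Cx-\M_Cx\|}{\V(C)},
\]
where both suprema are over nonconstant \emph{Lipschitz} paths $C$ and $x\in C(a)$.
\end{Def}

Both numbers are finite, and moving singletons show that $L(\U)\ge1$. By (R1), $L(\U)=1$ means exactly that \eqref{i4} holds for all trajectories along Lipschitz paths. By Theorem \ref{T:RS} and \eqref{Mcont}, $\M$ is a rule on Lipschitz paths and $L(\M)=1$.

\begin{Thm}\label{T:main1}
Assume \eqref{H}. Every rule $\U$ on Lipschitz paths satisfies
\begin{equation}\label{pyth}
 L(\U)^2=1+\Delta(\U)^2 .
\end{equation}
In particular, Moreau's process is the only such rule which satisfies \eqref{i4}.
\end{Thm}

Next we describe the freedom that remains on jumps.

\begin{Def}
A \emph{jump law} is a family of nonexpansive maps $G_{A,B}:A\to B$, indexed by $A,B\in\Conv$, with the following properties.
\begin{itemize}
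\item[(G1)] There is $c\ge1$ such that $\|G_{A,B}x-x\|\le c\,\dH(A,B)$ for all $A$, $B$ and $x$.
\item[(G2)] If $A_k\to A$, $B_k\to B$ and $A_k\ni x_k\to x$, then $G_{A_k,B_k}x_k\to G_{A,B}x$.
\item[(G3)] If $A_k\to K$, $B_k\to K$, $x_k\in A_k$ and $z\in K$, then
\[
 \ip{G_{A_k,B_k}x_k-x_k}{G_{A_k,B_k}x_k-z}\le o(\dH(A_k,B_k)).
\]
\end{itemize}
For a $BV$ path $C$ we set $\U^G_Cy_0:=y(b)$, where $y$ is given by Theorem \ref{T:RS} with $g_t:=G_{C(t-),C(t)}$.
\end{Def}

\begin{Thm}\label{T:main2}
Assume \eqref{H}. The map $G\mapsto\U^G$ is a bijection from the set of jump laws onto the set of rules $\U$ on $BV$ paths with $L(\U)=1$.
\end{Thm}

Condition (G3) concerns only infinitesimal jumps. We shall see in Proposition \ref{P:laws} that every nonexpansive map between two distinct sets of $\Conv$ is part of some jump law.

\section{Proofs}\label{S:proofs}

We begin with the action of a rule on small closed paths.

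\begin{Lem}\label{L:loop}
Let $\U$ be a rule on $\Paths$ and $0<\delta_k\to0$. Let $C_k\in\Paths$ begin and end at $A_k$, where $A_k\to K$ and $\V(C_k)=O(\delta_k)$. Set $T_k:=\U_{C_k}$, and let $x_k\in A_k$ and $z\in K$. Then there are $z_k\in A_k$ such that
\begin{equation}\label{loop1}
 z_k\to z,\qquad \ip{T_kz_k-z_k}{x_k-z}\le o(\delta_k).
\end{equation}
Moreover,
\begin{equation}\label{loop2}
 \ip{T_kx_k-x_k}{x_k-z}\le o(\delta_k).
\end{equation}
\end{Lem}

\begin{proof}
Put $m_k:=\lceil1/\delta_k\rceil$ and $z_k^j:=T_k^j(\Proj_{A_k}z)$ for $0\le j\le m_k$. Then $z_k^0\to z$. Choose $j_k\in\{1,\dots,m_k\}$ maximizing $\|z_k^j-z\|$, and consider the path on $[0,1]$ that runs $j_k$ times through $C_k$. By (R1) and (R2) its map is $T_k^{j_k}$. These paths have equibounded variation and converge uniformly to the constant path $K$, whose map is the identity by (R4). Hence (R5) gives
\[
 \max_{0\le j\le m_k}\|z_k^j-z\|\to0 .
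\]
The $m_k$ numbers $\ip{z_k^{j+1}-z_k^j}{x_k-z}$, $0\le j<m_k$, have sum $\ip{z_k^{m_k}-z_k^0}{x_k-z}$, which tends to $0$ because $(x_k)$ is bounded. So the smallest of them is at most $o(\delta_k)$, and the corresponding point $z_k:=z_k^j$ satisfies \eqref{loop1}.

By (R4) the displacements of $T_k$ are $O(\delta_k)$. Therefore \eqref{mono} yields
\[
 \ip{T_kx_k-x_k}{x_k-z}\le\ip{T_kz_k-z_k}{x_k-z}+O(\delta_k)\|z_k-z\|,
\]
and \eqref{loop2} follows.
\end{proof}

Until the end of the proof of Theorem \ref{T:main1}, $\U$ is a fixed rule on Lipschitz paths and
\[
 L:=L(\U),\qquad\Delta:=\Delta(\U),\qquad\eta:=\sqrt{L^2-1}.
\]
Since the difference quotients of $\U$ need not converge, we fix a free ultrafilter on $\mathbb N$ and write $\Lim$ for the weak limit along it of a bounded sequence in $\Hs$. Sequences need only be defined for large $k$.

Let $K\in\Conv$ have nonempty interior. We say that a sequence $\sq A=(A_k)$ in $\Conv$ is \emph{near $K$} if $\dH(A_k,K)=O(1/k)$. The constant sequence is denoted by $\sq K$. If $\sq A$ and $\sq B$ are near $K$, and $\sq x=(x_k)$ is a convergent sequence with $x_k\in A_k$, we set
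\[
 v_{\sq{AB}}(\sq x):=\Lim\,k\big(\U_{\seg_{A_k,B_k}}x_k-x_k\big).
\]

\begin{Lem}\label{L:rigid}
For all $\sq A,\sq B$ near $K$ there is a rigid field $X_{\sq{AB}}$ such that
\begin{equation}\label{incl}
 v_{\sq{AB}}(\sq x)\in X_{\sq{AB}}(x)-N_K(x)\qquad\text{whenever }A_k\ni x_k\to x .
\end{equation}
If $\sq D$ is also near $K$, then
\begin{equation}\label{cocycle}
 X_{\sq{AB}}+X_{\sq{BD}}=X_{\sq{AD}} .
\end{equation}
If $\dH(A_k,B_k)\le\rho/k$, then $\|X_{\sq{AB}}\|\le\Delta\rho$ on $K$.
\end{Lem}

\begin{proof}
Let $\sq x,\sq z$ be sequences with $x_k,z_k\in A_k$ and with limits $x,z$. From \eqref{mono} we get
\begin{equation}\label{vmono}
 \ip{v_{\sq{AB}}(\sq x)-v_{\sq{AB}}(\sq z)}{x-z}\le0 .
\end{equation}
The sequence $\sq x'$ defined by $x_k':=\U_{\seg_{A_k,B_k}}x_k\in B_k$ also tends to $x$. Apply \eqref{loop2}, with $\delta_k=1/k$, to the closed path formed by $\seg_{A_k,B_k}$ and $\seg_{B_k,A_k}$. We find
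\[
 \ip{v_{\sq{AB}}(\sq x)+v_{\sq{BA}}(\sq x')}{x-\zeta}\le0\qquad\forall\zeta\in K,
\]
and so
\begin{equation}\label{rev}
 v_{\sq{AB}}(\sq x)=-v_{\sq{BA}}(\sq x')\qquad\text{if }x\in\Int K .
\end{equation}
Since \eqref{vmono} holds for $v_{\sq{BA}}$ too, it follows that \eqref{vmono} is an equality when $x,z\in\Int K$.

By \eqref{ball}, each $x\in\Int K$ lies in $A_k$ for large $k$. Let $X(x)$ be the value of $v_{\sq{AB}}$ on the constant sequence $x$. Then $X$ is bounded, and $\ip{X(x)-X(z)}{x-z}=0$ on $\Int K$. Fix $x_0\in\Int K$ and put $Y(u):=X(x_0+u)-X(x_0)$ on the open set $O:=\Int K-x_0$. We obtain $\ip{Y(u)}{u}=0$, and then
\[
 \ip{Y(u)}{u'}=-\ip{u}{Y(u')}\qquad\forall u,u'\in O .
\]
If $\sum_i\lambda_iu_i=0$ with $u_i\in O$, then $\sum_i\lambda_iY(u_i)$ is orthogonal to $O$ and hence zero. So $Y$ extends to a linear operator on $\Hs$, which is bounded and skew-adjoint. Thus $X$ extends to a rigid field $X_{\sq{AB}}$.

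Now let $A_k\ni x_k\to x$, where $x\in K$ is arbitrary. For $z\in\Int K$, skew-adjointness and \eqref{vmono} give
\[
 \ip{v_{\sq{AB}}(\sq x)-X_{\sq{AB}}(x)}{x-z}=\ip{v_{\sq{AB}}(\sq x)-X_{\sq{AB}}(z)}{x-z}\le0 .
\]
As $\Int K$ is dense in $K$, this is \eqref{incl}.

In particular $v_{\sq{AB}}(\sq x)=X_{\sq{AB}}(x)$ whenever $x\in\Int K$, so \eqref{rev} gives $X_{\sq{BA}}=-X_{\sq{AB}}$. The argument for \eqref{rev}, applied to the closed path of three segments through $A_k$, $B_k$, $D_k$, gives $X_{\sq{AB}}+X_{\sq{BD}}+X_{\sq{DA}}=0$ on $\Int K$, and hence on $\Hs$. This proves \eqref{cocycle}.

Finally, let $x\in\Int K$. For large $k$ the point $x$ belongs to all the sets $\seg_{A_k,B_k}(t)$, so Moreau's process leaves it at rest. Therefore $\|\U_{\seg_{A_k,B_k}}x-x\|\le\Delta\rho/k$, and the last assertion follows by density.
\end{proof}

The next lemma bounds a rigid field by its tangential part on the boundary. It is the only place in this section where $\dim\Hs\ge2$ is needed.

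\begin{Lem}\label{L:tang}
Let $K\in\Conv$ and let $X$ be a rigid field. If $\|\pi_nX(p)\|\le\gamma$ for all $p\in K$ and $n\in N_K(p)\cap\Sph$, then $\|X\|\le\gamma$ on $K$.
\end{Lem}

\begin{proof}
Let $\Omega$ be the linear part of $X$ and let $e\in\Sph$. Since $\Omega^*e\perp e$ and $\dim\Hs\ge2$, we can write $\Omega^*e=\lambda n$ with $\lambda\ge0$, $n\in\Sph$ and $n\perp e$. Take $p\in K$ with $\ip{p}{n}=h_K(n)$. Then $n\in N_K(p)$, and for $x\in K$
\[
 \ip{X(x)}{e}=\ip{X(p)}{e}+\lambda\ip{x-p}{n}\le\ip{X(p)}{e}=\ip{\pi_nX(p)}{e}\le\gamma .\qedhere
\]
\end{proof}

\begin{Lem}\label{L:seg}
Let $C=\seg_{A,B}+r\Ball$ be a thick segment and $\rho:=\dH(A,B)$. For every $t\in\,]0,1[$ there is a rigid field $X_t$ such that
\begin{equation}\label{Xbound}
 \|X_t\|\le\rho\min\{\Delta,\eta\}\qquad\text{on }C(t),
\end{equation}
and every trajectory $y$ which is differentiable at $t$ satisfies
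\begin{equation}\label{ode}
 y'(t)\in X_t(y(t))-N_{C(t)}(y(t)).
\end{equation}
\end{Lem}

\begin{proof}
Let $K:=C(t)$, $E_k:=C(t+1/k)$ and $X_t:=X_{\sq{KE}}$. By (R1) and (R2) we have $y(t+1/k)=\U_{\seg_{K,E_k}}y(t)$. So Lemma \ref{L:rigid} gives \eqref{ode} and the bound $\Delta\rho$. By Lemma \ref{L:tang}, it remains to prove that
\begin{equation}\label{goal}
 \|\pi_nX_t(p)\|\le\eta\rho\qquad\text{for }p\in K,\ n\in N_K(p)\cap\Sph .
\end{equation}

Write $p=(1-t)p_A+tp_B+rq$ with $p_A\in A$, $p_B\in B$ and $q\in\Ball$. Since $\ip{p}{n}=h_K(n)$, we must have $\ip{p_A}{n}=h_A(n)$, $\ip{p_B}{n}=h_B(n)$ and $q=n$. This applies to every unit normal at $p$, so $N_K(p)=[0,\infty[\,n$. The points $p_k:=p+(p_B-p_A)/k$ satisfy
\begin{equation}\label{pk}
 p_k\in E_k,\qquad p_k\to p,\qquad\ip{p_k}{n}=h_{E_k}(n).
\end{equation}

Put $\phi:=h_B-h_A$, so that $|\phi|\le\rho$ on $\Sph$, and let
\[
 \alpha:=\frac{\rho-\phi(n)}2,\qquad\beta:=\frac{\rho+\phi(n)}2 .
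\]
These numbers are nonnegative and $\alpha+\beta=\rho$. For large $k$ let $D_k$ be the closed convex hull of
\[
 \Big(\seg_{A,B}(t)+\big(r-\tfrac\alpha k\big)\Ball\Big)\cup\Big(\seg_{A,B}\big(t+\tfrac1k\big)+\big(r-\tfrac\beta k\big)\Ball\Big).
\]
On $\Sph$ we have
\[
 k(h_{D_k}-h_K)=\max\{-\alpha,\ \phi-\beta\},\qquad
 k(h_{D_k}-h_{E_k})=\max\{-\alpha-\phi,\ -\beta\}.
\]
The first function takes values in $[-\alpha,\alpha]$ and equals $-\alpha$ at $n$. The second takes values in $[-\beta,\beta]$ and equals $-\beta$ at $n$. Hence
\begin{align}
 \dH(K,D_k)&=h_K(n)-h_{D_k}(n)=\alpha/k,\label{full1}\\
 \dH(E_k,D_k)&=h_{E_k}(n)-h_{D_k}(n)=\beta/k.\label{full2}
\end{align}

Let $v$ be the value of $v_{\sq{KD}}$ on the constant sequence $p$. By \eqref{full1} and the definition of $L$ we have $\|v\|\le L\alpha$. Since $\U_{\seg_{K,D_k}}p\in D_k$, \eqref{full1} also gives $\ip{v}{n}\le-\alpha$. Thus $\|\pi_nv\|\le\eta\alpha$. By \eqref{incl}, the vectors $v$ and $X_{\sq{KD}}(p)$ differ by a multiple of $n$, and so
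\[
 \|\pi_nX_{\sq{KD}}(p)\|\le\eta\alpha .
\]
The same argument with \eqref{pk} and \eqref{full2} gives $\|\pi_nX_{\sq{ED}}(p)\|\le\eta\beta$. Since $X_t=X_{\sq{KD}}-X_{\sq{ED}}$ by \eqref{cocycle}, we obtain \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main1}]
We claim that for every Lipschitz path $C$ and every $x\in C(a)$
\begin{equation}\label{two}
 \|\U_Cx-\M_Cx\|\le\eta\V(C),\qquad\|\U_Cx-x\|\le\sqrt{1+\Delta^2}\,\V(C).
\end{equation}
These inequalities say that $\Delta^2\le L^2-1$ and $L^2\le1+\Delta^2$, which is \eqref{pyth}. Both are preserved by concatenation, because of (R1) and (R3). Both pass to the limit along the approximation by thick polygons, because of (R5) and \eqref{Mcont}. So we may assume that $C$ is a thick segment, and we use the notation of Lemma \ref{L:seg}.

Let $y$ and $\bar y$ be the trajectories of $\U$ and $\M$ starting from $x$. They are Lipschitz, hence differentiable almost everywhere. By \eqref{ode}, \eqref{i2}, \eqref{Xbound} and the monotonicity of the normal cone,
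\[
 \frac12\frac{d}{dt}\|y-\bar y\|^2\le\ip{X_t(y)}{y-\bar y}\le\eta\rho\|y-\bar y\|\qquad\text{for a.e. }t .
\]
Thus $\|y(1)-\bar y(1)\|\le\eta\rho$, which is the first inequality in \eqref{two}. No measurability of $t\mapsto X_t$ is involved.

Now let $y$ be differentiable at $t\in\,]0,1[$. If $y'(t)=X_t(y(t))$, then $\|y'(t)\|\le\Delta\rho$. Otherwise $y'(t)=X_t(y(t))-\lambda n$ with $\lambda>0$ and $n\in N_{C(t)}(y(t))\cap\Sph$, so that $\|\pi_ny'(t)\|\le\Delta\rho$. In this case the nonnegative function $s\mapsto h_{C(s)}(n)-\ip{y(s)}{n}$ vanishes at $t$. Its derivative at $t$ is therefore zero, and $|\ip{y'(t)}{n}|=|h_B(n)-h_A(n)|\le\rho$. In both cases $\|y'(t)\|^2\le(1+\Delta^2)\rho^2$, and the second inequality follows by integration.
\end{proof}

We turn to paths with jumps. The next lemma contains a continuous dependence result, with respect to the driving set, for the processes of Theorem \ref{T:RS}.

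\begin{Lem}\label{L:UG}
If $G$ is a jump law, then $\U^G$ is a rule on $BV$ paths, $L(\U^G)=1$, and $\U^G_{J_{A,B}}=G_{A,B}$.
\end{Lem}

\begin{proof}
Restrictions and affine reparametrizations of solutions are solutions, so uniqueness gives (R1) and (R2). Property (R3) is part of Theorem \ref{T:RS}. From (G1) and \eqref{RSvar}, applied to restrictions, we get
\begin{equation}\label{cvar}
 \V(y,[s,t])\le c\V(C,[s,t]).
\end{equation}
This gives (R4). It also shows that $y$ is continuous wherever $C$ is, so that $y(t)=G_{C(t-),C(t)}y(t-)$ for every $t\in\,]a,b]$. The identity $\U^G_{J_{A,B}}=G_{A,B}$ is immediate, and $\U^G=\M$ on Lipschitz paths. It remains to prove (R5).

Let $C_k,C,x_k,x$ be as in (R5), let $y_k,y$ be the corresponding solutions, and put
\[
 e_k:=y_k-y,\qquad\theta_k:=\sup_t\dH(C_k(t),C(t)).
\]
Let $W$ bound $\V(C)$ and all $\V(C_k)$, and let $R$ bound all $\|e_k(t)\|$. Fix $\eps>0$. There is $\sigma\in\,]0,\eps]$ such that
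\begin{equation}\label{unif}
 \ip{G_{A,B}u-u}{G_{A,B}u-y(t)}\le\eps\,\dH(A,B)
\end{equation}
whenever $t\in[a,b]$, $u\in A$, and $A,B$ are within distance $2\sigma$ of $C(t)$. Indeed, suppose that there are counterexamples $(\tau_j,A_j,B_j,u_j)$ with $\sigma_j\to0$. A function of bounded variation has totally bounded range, so along a subsequence $(C(\tau_j),y(\tau_j))\to(K,z)$ with $z\in K$. By (G1), replacing $y(\tau_j)$ by $z$ changes the left side of \eqref{unif} by $o(\dH(A_j,B_j))$. This contradicts (G3).

Choose $a=t_0<\dots<t_m=b$ so that the jumps of $C$ at all other times have total size at most $\sigma$. Take $k$ so large that $\theta_k\le\sigma$, and let $I:=\,]t_{i-1},t_i[$. We use \eqref{normal} on $I\smallsetminus\discont(C_k)$. At $t\in I\cap\discont(C_k)$ we use \eqref{unif} with $A=C_k(t-)$ and $B=C_k(t)$. Together with \eqref{cvar}, this gives
\[
 \int_I\ip{e_k}{dDy_k}\le(c\theta_k+\eps)\V(C_k,\bar I).
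\]
Using \eqref{normal} on $I\smallsetminus\discont(C)$ and (G1) at the jumps of $C$, we get
\[
 -\int_I\ip{e_k}{dDy}\le c\theta_k\V(C,\bar I)+cR\sum_{t\in I}\dH(C(t-),C(t)).
\]
Summing over $i$ and using \eqref{chain},
\begin{equation}\label{between}
 \sum_{i=1}^m\big(\|e_k(t_i-)\|^2-\|e_k(t_{i-1})\|^2\big)\le4cW\theta_k+2(W+cR)\eps .
\end{equation}

For a fixed $i\ge1$, let $u_k$ be the projection of $y(t_i-)$ onto $C_k(t_i-)$. Then $u_k\to y(t_i-)$, and $G_{C_k(t_i-),C_k(t_i)}u_k\to y(t_i)$ by (G2). By nonexpansiveness $\|e_k(t_i)\|\le\|e_k(t_i-)\|+o(1)$, and the same holds for the squares. We add these $m$ inequalities to \eqref{between}. Since $e_k(a)\to0$, we find $\limsup_k\|e_k(b)\|^2\le2(W+cR)\eps$. As $\eps$ is arbitrary, (R5) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main2}]
By Lemma \ref{L:UG} the map $G\mapsto\U^G$ is well defined and injective. Let $\U$ be a rule on $BV$ paths with $L(\U)=1$. By Theorem \ref{T:main1} it agrees with $\M$ on Lipschitz paths. Set $G_{A,B}:=\U_{J_{A,B}}$. These maps are nonexpansive and satisfy (G1) and (G2), by (R3), (R4) and (R5).

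To prove (G3), let $A_k,B_k,x_k,z$ be as in that condition. We may assume that $\delta_k:=\dH(A_k,B_k)>0$. Put $G_k:=G_{A_k,B_k}$ and $M_k:=\M_{\seg_{B_k,A_k}}$. The closed path formed by $J_{A_k,B_k}$ and $\seg_{B_k,A_k}$ has map $M_k\circ G_k$. Let $z_k$ be given by Lemma \ref{L:loop} for this path, and set $u_k:=G_kz_k$ and $w_k:=M_ku_k$. All three sequences tend to $z$, and
\[
 \ip{w_k-z_k}{x_k-z}\le o(\delta_k).
\]
Since $x_k\in A_k$, \eqref{Mnormal} gives $\ip{w_k-u_k}{w_k-x_k}\le2\delta_k^2$. As $\|w_k-u_k\|\le\delta_k$ and $w_k\to z$, it follows that
\[
 \ip{u_k-w_k}{x_k-z}\le o(\delta_k).
\]
We add the two displayed inequalities and apply \eqref{mono} to $G_k$ at the points $x_k$ and $z_k$. This yields
\[
 \ip{G_kx_k-x_k}{x_k-z}\le\ip{u_k-z_k}{x_k-z}+o(\delta_k)\le o(\delta_k).
\]
Adding $\|G_kx_k-x_k\|^2=O(\delta_k^2)$, we obtain (G3).

Thus $G$ is a jump law. The rules $\U$ and $\U^G$ agree on the paths $J_{A,B}$. By (R1) and (R2) they agree on step paths, and by (R5) they agree on all $BV$ paths.
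\end{proof}

\section{Applications}\label{S:appl}

\subsection{Jump laws and the play operator}

\begin{Prop}\label{P:laws}
The families $G_{A,B}:=\Proj_B|_A$ and $\overline G_{A,B}:=\M_{\seg_{A,B}}$ are jump laws. Moreover, if $A_0\ne B_0$ belong to $\Conv$, every nonexpansive $g:A_0\to B_0$ is the value at $(A_0,B_0)$ of some jump law.
\end{Prop}

\begin{proof}
For the projection, (G1) and (G2) are standard and (G3) follows from \eqref{normal}. For $\overline G$, the three conditions follow from \eqref{i4}, \eqref{Mcont} and \eqref{Mnormal}. Given $g$, let $\rho:=\dH(A_0,B_0)$ and
\[
 \chi:=\max\Big\{0,\,1-\tfrac2\rho\big(\dH(A,A_0)+\dH(B,B_0)\big)\Big\}.
\]
The maps $x\mapsto\Proj_B\big((1-\chi)x+\chi g(\Proj_{A_0}x)\big)$ are nonexpansive, satisfy (G2), and equal $g$ at $(A_0,B_0)$. They differ from the projection only when $\chi>0$. In that case $\dH(A,B)\ge\rho/2$ and $A,B$ lie in a fixed bounded set. Hence (G1) and (G3) hold as well.
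\end{proof}

Let $C(t)=u(t)-Z$ with $Z\in\Conv$. The first law of Proposition \ref{P:laws} gives the play operator $\mathsf P$. By \cite[Section 5.3]{RecSan18}, the second gives the other extension $\overline{\mathsf P}$ introduced in \cite{Rec11}. So $\overline{\mathsf P}$ is the restriction of a rule defined on all $BV$ paths, whatever their change of shape.

For any jump law, (R5) applied to step paths shows that the catching-up scheme $y_i=G_{C(t_{i-1}),C(t_i)}y_{i-1}$ converges to Moreau's solution when $C$ is Lipschitz and the mesh tends to zero.

\subsection{Moving frames}

When $L(\U)>1$, the normal cone law still holds for a suitable moving observer.

\begin{Thm}
Let $\U$ be a rule on Lipschitz paths, and let $C$ be a Lipschitz path on $[a,b]$ whose values have nonempty interior. There are surjective affine isometries $R(t)$ of $\Hs$, with $R(a)=\Id$, such that $\widetilde C(t):=R(t)^{-1}C(t)$ is Lipschitz and, for every trajectory $y$ of $\U$ along $C$, the function $\widetilde y(t):=R(t)^{-1}y(t)$ solves Moreau's process driven by $\widetilde C$.
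\end{Thm}

\begin{proof}
Write $L:=L(\U)$, $U(t,s):=\U_{C|[s,t]}$ and $\ell(s,t):=\V(C,[s,t])$. Let $O(s,t)$ be the open set of points $x$ such that $x+\eps\Ball\subseteq C(s)$ for some $\eps>(L+1)\ell(s,t)$. Consider the thick polygons approximating $C|[s,t]$. By \eqref{ball}, their trajectories starting in $O(s,t)$ remain in the interior of the moving set. By \eqref{ode}, two such trajectories keep a constant distance. So by (R5) the map $U(t,s)$ preserves distances on $O(s,t)$.

By \eqref{ball} and the compactness of $[a,b]$, there is $\eps_0>0$ such that every $C(s)$ contains a ball of radius $2\eps_0$. Suppose that $(L+1)\ell(s,t)<\eps_0$. Then $O(s,t)$ contains the concentric ball of radius $\eps_0$, and $U(t,s)$ agrees on $O(s,t)$ with a unique affine isometry $R(t,s)$. The displacement of $R(t,s)$ on this ball is at most $L\ell(s,t)$. Hence its linear part is within $L\ell(s,t)/\eps_0<1$ of the identity. It follows that $R(t,s)$ is surjective, and that $\|R(t,s)x-x\|=O(t-s)$ uniformly on bounded sets.

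For $s<\tau<t$ we have $U(\tau,s)O(s,t)\subseteq O(\tau,t)$, so that $R(t,s)=R(t,\tau)R(\tau,s)$. Composing along fine partitions of $[a,t]$ therefore defines isometries $R(t)$ with $R(t)=R(t,s)R(s)$ for small $t-s$. The displacement bound shows that $\widetilde C$ and $\widetilde y$ are Lipschitz.

Finally, let $z\in\Int\widetilde C(s)$. For $t>s$ close to $s$ we have $R(s)z\in O(s,t)$, and so
\[
 \|\widetilde y(t)-z\|=\|U(t,s)y(s)-U(t,s)R(s)z\|\le\|\widetilde y(s)-z\|.
\]
If $\widetilde y$ is differentiable at $s$, this gives $\ip{\widetilde y'(s)}{\widetilde y(s)-z}\le0$. By density, $-\widetilde y'(s)\in N_{\widetilde C(s)}(\widetilde y(s))$.
\end{proof}

Conversely, moving frames produce rules. For a Lipschitz map $f:\Conv\to\Hs$, set
\[
 \M^f_Cx:=f(C(b))+\M_{C-f\circ C}\big(x-f(C(a))\big).
\]
This is a rule on Lipschitz paths, because $A\mapsto A-f(A)$ is Lipschitz. Its trajectories satisfy $y'\in(f\circ C)'-N_C(y)$. Comparing with \eqref{i2}, we get
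\begin{equation}\label{Deltaf}
 \Delta(\M^f)\le\Lip(f).
\end{equation}
For example, take $f(A)=\gamma h_A(e)e$ with $e\in\Sph$ and $\gamma\ge0$. Along $C(t)=te+\Ball$, for small $t$, the origin moves with velocity $\gamma e$ under $\M^f$ and rests under $\M$. Hence $\Delta(\M^f)=\gamma$, and every pair $(L,\Delta)$ allowed by \eqref{pyth} occurs.

\subsection{Rules that follow translations}

We say that a rule \emph{follows translations} if $\U_{\seg_{A,A+w}}x=x+w$ for all $A\in\Conv$, $x\in A$ and $w\in\Hs$. Theorem \ref{T:main1} determines the exact cost of this requirement.

We need two facts on the Steiner point in $\mathbb R^d$, $d\ge2$. It is the only map from nonempty compact convex sets to points which is continuous, Minkowski additive and equivariant under isometries \cite{Sch71}. Its Lipschitz constant is
\[
 \lambda_d=\frac{2\,\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)}\sim\sqrt{2d/\pi},
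\]
see \cite{Vit85,PrzYos89}.

\begin{Thm}
If $\dim\Hs=d<\infty$, the minimum of $L(\U)$ over the rules on Lipschitz paths that follow translations is $\sqrt{1+\lambda_d^2}$. If $\dim\Hs=\infty$, no rule follows translations.
\end{Thm}

\begin{proof}
Let $\U$ follow translations. We use Lemma \ref{L:rigid} with $K=\Ball$. To $A\in\Conv$ we associate the sequence $\sq A:=(\Ball+\frac1kA)$ and the vector $F(A):=X_{\sq{KA}}(0)$. By \eqref{cocycle}, $F(B)-F(A)=X_{\sq{AB}}(0)$. Hence $\Lip(F)\le\Delta(\U)$ and $F(A+w)=F(A)+w$.

We now use the symmetrization of Przes{\l}awski and Yost \cite{PrzYos89} (see also \cite{BKLLS}). Let $E\subseteq\Hs$ be a subspace of finite dimension $d\ge2$. The sets of $\Conv$ contained in $E$ form an abelian semigroup under addition, which has an invariant mean. For such a set $A$, let $F_1(A)$ be the mean of the bounded function
\[
 B\longmapsto\Proj_E\big(F(A+B)-F(B)\big).
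\]
Then $F_1$ is additive, $F_1(\{w\})=w$ for $w\in E$, and $\Lip(F_1)\le\Delta(\U)$. The average of $Q^{-1}F_1(QA)$ over the orthogonal group of $E$ has the same properties and is equivariant under isometries. So it is the Steiner point, and $\Delta(\U)\ge\lambda_d$.

Since $\lambda_d\to\infty$, this is impossible if $\dim\Hs=\infty$. In finite dimension it gives the lower bound, by \eqref{pyth}. If $f$ is the Steiner point, then $\M^f$ follows translations, and it attains the bound by \eqref{Deltaf}.
\end{proof}

\subsection{The role of the hypotheses}

\begin{Rem}\label{R:dim1}
Theorem \ref{T:main1} is false for $\Hs=\mathbb R$. Take $f(A):=\max A$ and $C(t)=[\alpha(t),\beta(t)]$. Almost everywhere, a trajectory of $\M^f$ has $y'=\alpha'$ where $y=\alpha$, and $y'=\beta'$ elsewhere. So $L(\M^f)=1$, although $\Delta(\M^f)=1$.

For the same reason, boundedness of the sets cannot simply be dropped. A closed convex set at finite Hausdorff distance from a slab $\{x:\alpha\le\ip{x}{e}\le\beta\}$ is a parallel slab. One may therefore use the scalar rule above on paths of such slabs, and $\M$ on all other paths.
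\end{Rem}

\begin{Rem}
None of (R1), (R3), (R5) can be omitted. Each of the following assignments on Lipschitz paths differs from $\M$ and has the other four properties, with $c=1$ in (R4). We write $|C'|$ for the metric derivative of $C$.

\emph{Without} (R1). Take $\U_C:=\Proj_{C(b)}$.

\emph{Without} (R3). Fix $e\in\Sph$ and set
\[
 \varphi(A):=\min\{1,(\textstyle\inf_\Sph h_A-1)^+\},\qquad\Phi_A(x):=x+\tfrac12\varphi(A)(1-\|x\|)^+e .
\]
The map $\Phi_A$ is a bi-Lipschitz bijection of $\Hs$ which fixes the complement of $\Ball$. It is the identity unless $\Ball\subseteq\Int A$, so it maps $A$ onto $A$. Take $\U_C:=\Phi_{C(b)}\circ\M_C\circ\Phi_{C(a)}^{-1}$. The trajectories are $y=\Phi_C(\bar y)$, with $\bar y$ a trajectory of $\M$. On the open set of times where $\varphi(C)>0$ and $\|\bar y\|<1$, the function $\bar y$ is locally constant and $\|y'\|\le|C'|/2$. At all other times $y=\bar y$, and so $y'=\bar y'$ at almost all of them.

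\emph{Without} (R5). Let $E$ be the closed set of times at which $C(t)$ is a ball of radius one, and let $q(t)$ be its centre. Put $\sigma(t):=\int_{E\cap[a,t]}q'$ and $\U_Cx:=\sigma(b)+\M_{C-\sigma}x$. Almost everywhere on $E$ we have $\|\sigma'\|=|C'|$ and $|(C-\sigma)'|=0$, while $\sigma$ is locally constant off $E$. Hence $\|\U_Cx-x\|\le\V(\sigma)+\V(C-\sigma)=\V(C)$.

We do not know whether (R2) can be omitted in Theorem \ref{T:main1}.
\end{Rem}

\end{document}
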